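# Differential Privacy without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

One draw from a Gibbs posterior is differentially private if the loss is convex and Lipschitz and the prior is strongly log-concave. This was proved by Minami et al., and Gopi, Lee and Liu later found the exact guarantee for convex losses. In this paper we remove convexity. For arbitrary Lipschitz losses on a possibly unbounded domain, we determine the worst-case privacy exactly, for every sample size and every $f$-divergence. The worst case is an explicit one-dimensional family of double-well densities, which reduces to the Gaussian family when the loss is convex. We then remove the Lipschitz condition too: for every concave modulus of continuity, we give a privacy bound that is optimal up to a universal factor. All bounds are dimension-free and hold in any norm.

## 1 Introduction

Differential privacy requires that the law of a released statistic change little when one record is replaced. A sample from a posterior distribution is already random, so it may meet this requirement with no added noise. For a dataset $D=(x_1,\dots,x_n)$, a loss $\ell$, a prior density $\pi$ and an inverse temperature $\beta>0$, the *Gibbs posterior* $G_{\beta,D}$ has density

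$$G_\beta(\theta\mid D)\propto\exp\Big(-\beta\sum_{i=1}^n\ell(\theta,x_i)\Big)\pi(\theta).\tag{1}$$

For bounded losses, sampling from (1) is an instance of the exponential mechanism [16, 19]. Minami, Arai, Sato and Nakagawa [18] replaced boundedness by three conditions: the loss is $L$-Lipschitz, the loss is convex, and $-\log\pi$ is $m$-strongly convex. Gopi, Lee and Liu [8] sharpened their conclusion to an exact comparison with the Gaussian mechanism, so no better guarantee holds under these conditions.

Convexity fails for heavy-tailed likelihoods, mixtures and most nonlinear predictors. Without it the posterior may have distant modes, and one record can move mass between them. We measure this effect and establish the following statement.

**Claim 1.** With a strongly log-concave prior, the Gibbs posterior is $(\varepsilon,\delta)$-differentially private for all $\beta$ below an explicit threshold, even if the loss is neither bounded nor convex. The threshold does not depend on the dimension or the diameter of the parameter space.

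Our results go beyond [18, 8, 9] in three ways (see Table 1).

- (Removal of convexity) The main inequality of [18] holds for every Lipschitz loss once its centering constant $2L^2\beta^2/m$ is replaced by $(4n-2)L^2\beta^2/m$. The new constant is optimal for every $n$.
- (Exact worst case) We find the least private pairs of posteriors. The result allows a prescribed amount of non-convexity, and the theorems of [8, 9] are the case in which that amount is zero.
- (Removal of the Lipschitz condition) One formula covers bounded, Hölder, Lipschitz and discontinuous losses. For Cauchy regression on $\mathbb R^d$ with a fixed Gaussian prior, it permits $\beta$ of order $\varepsilon/\log n$.

Table 1: Guarantees for the Gibbs posterior. Except in the first row, the prior is strongly log-concave.

| | Loss function | Guarantee |
|---|---|---|
| Exponential mechanism [16, 19] | Bounded | $\delta=0$ |
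| Minami et al. [18] | Lipschitz and convex | Sub-Gaussian tail bound |
| Gopi et al. [8, 9] | Convex, Lipschitz differences | Exact (Gaussian) |
| Theorem 6 | Lipschitz | Exact (double well) |
| Theorem 10 | Any concave modulus | Optimal up to a universal factor |

### 1.1 Related work

The closest results are those of [18], [8] and Gopi, Lee, Liu, Shen and Tian [9]. The last paper treats general norms and introduced the localization lemma [15] to privacy analysis. We use localization for the same purpose. Zhou and Liu [20] express the Rényi privacy of posterior sampling through posterior exponential moments, and recover the bound of [8] for generalized linear models.

Several works allow non-convex losses. Ganesh et al. [7] combine [18] with the Holley–Stroock lemma on a bounded domain, at a cost exponential in the oscillation of the total loss. Bravo et al. [3] analyze projected Langevin iterates on bounded domains. Bertazzi et al. [1] obtain time-uniform bounds for Langevin iterates on $\mathbb R^d$ from a gradient bound on the whole data-dependent potential, which for (1) is $n\beta L$. Jewson et al. [11] replace the log-likelihood by a bounded loss.

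Lipschitz perturbations of strongly log-concave measures have also been studied in probability. Their isoperimetric constants deteriorate exponentially [6]. However, they stay within a bounded $W_\infty$ distance of the unperturbed measure [13], and their concentration profile is only shifted [10]. In the Euclidean norm, these estimates offer another route to a shifted Gaussian bound of the same order as Corollary 7, although we have not seen it carried out. They do not identify the exact worst case. Two-point conditions such as (2) below appear in [5], and reduction to one-dimensional model densities is familiar from [17].

### 1.2 Notations

The parameter space $\Theta\subset\mathbb R^d$ is open and convex, and $\|\cdot\|$ is an arbitrary norm. Closed convex domains with nonempty interior are also covered, since their boundaries are null sets. A *section* of a function $F$ on $\Theta$ is a function $t\mapsto F(\theta+te)$ with $\|e\|=1$. We call $F$ $m$-strongly convex if every section minus $mt^2/2$ is convex.

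Let $K\ge0$ and $\rho\in(0,\infty]$. A locally Lipschitz function $g$ on an interval has *defect* $(K,\rho)$ if

$$g'(t)-g'(t')\le\min\{2K,\ \rho(t'-t)\}\tag{2}$$

for all $t<t'$ outside a null set. A function on $\Theta$ has defect $(K,\rho)$ if all its sections do. Adding a convex function preserves (2). We write $N$ for a standard normal variable and $\Phi$ for its distribution function.

## 2 Differential privacy with convexity

This section fixes the privacy measures and recalls the results that we extend.

### 2.1 Differential privacy

Two datasets in $\mathcal X^n$ are *adjacent* if they differ in one entry.

**Definition 2.** A family of probability measures $(P_D)_{D\in\mathcal X^n}$ is $(\varepsilon,\delta)$-differentially private if $P_D(A)\le e^\varepsilon P_{D'}(A)+\delta$ for all adjacent $D,D'$ and measurable $A$.

For equivalent probability measures $P,Q$ and a convex $\varphi:(0,\infty)\to\mathbb R$ with $\varphi(1)=0$, the associated $f$-divergence is

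$$\mathsf D_\varphi(P,Q)=\int\varphi\Big(\frac{\mathrm dP}{\mathrm dQ}\Big)\,\mathrm dQ\in[0,\infty].$$

For $\varepsilon\ge0$, the choice $\varphi(y)=(y-e^\varepsilon)_+$ gives the *privacy profile*

$$\delta_{P,Q}(\varepsilon)=\sup_A\{P(A)-e^\varepsilon Q(A)\}=\mathbb E_P(1-e^{\varepsilon-Z})_+,\qquad Z=\log\frac{\mathrm dP}{\mathrm dQ}.$$

The choice $\varphi(y)=y^{1+\lambda}-1$ with $\lambda>0$ gives $\mathbb E_Pe^{\lambda Z}-1$, and hence the Rényi divergences. Two unit-variance Gaussians whose means differ by $\mu$ have the profile [4]

$$\delta_\mu(\varepsilon)=\mathbb E\big(1-e^{\varepsilon-\mu^2/2-\mu N}\big)_+=\Phi\Big(\frac\mu2-\frac\varepsilon\mu\Big)-e^\varepsilon\Phi\Big(-\frac\mu2-\frac\varepsilon\mu\Big).$$

We use this formula for all real $\varepsilon$.

### 2.2 The Gibbs posterior with a convex loss

**Theorem 3** (Minami et al. [18], Theorem 7). Let $\Theta=\mathbb R^d$ be Euclidean and $\beta\in(0,1]$. Suppose that the losses are non-negative, convex and $L$-Lipschitz, and that $-\log\pi$ is twice differentiable and $m$-strongly convex. Then, for adjacent $D,D'$ and $\varepsilon>2L^2\beta^2/m$,

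$$G_{\beta,D}\Big\{\log\frac{\mathrm dG_{\beta,D}}{\mathrm dG_{\beta,D'}}\ge\varepsilon\Big\}\le\exp\Big(-\frac m{8L^2\beta^2}\Big(\varepsilon-\frac{2L^2\beta^2}m\Big)^2\Big).\tag{3}$$

**Theorem 4** (Gopi et al. [8, 9]). Let $F,\tilde F$ be $m$-strongly convex on a compact convex set, with $F-\tilde F$ being $M$-Lipschitz in the same norm. Then $P\propto e^{-F}$ and $Q\propto e^{-\tilde F}$ satisfy $\delta_{P,Q}(\varepsilon)\le\delta_{M/\sqrt m}(\varepsilon)$ for all $\varepsilon\ge0$.

Our proofs use neither theorem.

## 3 Differential privacy without convexity

Theorem 3 rests on a logarithmic Sobolev inequality for the posterior. To see why another method is needed, consider the density proportional to $\exp(-t^2/2+a|t|)$ with $a\ge1$. It arises below as a posterior, with $a=(n-1)\beta L/\sqrt m$. The function $f(t)=\max\{-1,\min\{t,1\}\}$ has variance at least $1/2$, while $\mathbb Ef'^2\le e^{-(a-1)^2/2}$. So the Poincaré and logarithmic Sobolev constants are at least $\frac12e^{(a-1)^2/2}$. We will show that the privacy loss grows only linearly in $a$.

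### 3.1 Lipschitz loss

**Assumption 5.** (i) $-\log\pi:\Theta\to\mathbb R$ is $m$-strongly convex, with $m>0$.

(ii) Every $\ell(\cdot,x)$ is $L$-Lipschitz, with $L>0$.

(iii) Every $\ell(\cdot,x)$ has defect $(K,\rho)$, with $0\le K\le L$.

Condition (iii) is no restriction, because (ii) implies it with $K=L$ and $\rho=\infty$. It lets us use further information when we have it. A convex loss has $K=0$, a convex function plus a $K$-Lipschitz function has defect $(K,\infty)$, and a loss with $\rho$-Lipschitz gradient has defect $(L,\rho)$.

Put

$$b=\frac{\beta L}{\sqrt m},\qquad a=\frac{(n-1)\beta K}{\sqrt m},\qquad\kappa=\frac{(n-1)\beta\rho}m,$$

with the convention $\kappa=\infty$ if $a=0$. Define a Huber function and a family of laws on $\mathbb R$ by

$$H(t)=\int_0^{|t|}\min\{a,\kappa v\}\,\mathrm dv,\qquad\nu_s(\mathrm dt)\propto\exp\Big(-\frac{t^2}2+H(t)+st\Big)\mathrm dt.\tag{4}$$

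If $\kappa=\infty$, then $H(t)=a|t|$.

**Theorem 6.** Under Assumption 5, for all $n\ge1$, $\beta>0$, adjacent $D,D'$, and convex $\varphi$ with $\varphi(1)=0$,

$$\mathsf D_\varphi(G_{\beta,D},G_{\beta,D'})\le\sup_{s\in\mathbb R}\mathsf D_\varphi(\nu_{s+b},\nu_{s-b}).\tag{5}$$

The bound is exact for all values of the parameters and every $d$. On Euclidean $\mathbb R^d$ with $\pi=N(0,m^{-1}I)$, there is a loss satisfying Assumption 5 for which the supremum of the left side over adjacent pairs equals the right side, for every $\varphi$.

In particular, the smallest $\delta$ that Assumption 5 guarantees at level $\varepsilon$ is

$$\delta^*(\varepsilon)=\sup_s\delta_{\nu_{s+b},\nu_{s-b}}(\varepsilon).$$

For $K=0$ this is $\delta_{2b}(\varepsilon)$, as in Theorem 4. In general, non-convexity shifts the Gaussian profile by at most $4ab$.

**Corollary 7.** Under Assumption 5, $\delta^*(\varepsilon)\le\delta_{2b}(\varepsilon-4ab)$ for all $\varepsilon\ge0$. Moreover, let

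$$c_n=2b^2+4ab=\big(2L^2+4(n-1)KL\big)\frac{\beta^2}m.$$

Then, for adjacent $D,D'$ and $\varepsilon>c_n$,

$$G_{\beta,D}\Big\{\log\frac{\mathrm dG_{\beta,D}}{\mathrm dG_{\beta,D'}}\ge\varepsilon\Big\}\le\exp\Big(-\frac m{8L^2\beta^2}(\varepsilon-c_n)^2\Big).\tag{6}$$

Hence, for $\varepsilon>0$ and $\delta\in(0,1)$, the Gibbs posterior is $(\varepsilon,\delta)$-differentially private whenever

$$\beta\le\sqrt m\,\min\Big\{\frac\varepsilon{4L\sqrt{2\log(1/\delta)}},\ \sqrt{\frac\varepsilon{4L^2+8(n-1)KL}}\Big\}.\tag{7}$$

For $K=0$, inequality (6) is (3). For a general Lipschitz loss, $c_n=(4n-2)L^2\beta^2/m$, and the variance term is the same as in (3). The next result shows that the shift is needed.

**Proposition 8.** (a) If $\rho=\infty$, then for all $\alpha\in(0,1)$ and $\varepsilon\ge0$,

$$\delta^*(\varepsilon)\ge\alpha\,\delta_{2b}\big(\varepsilon-4ab-\log(1-\alpha)\big).$$

Consequently, neither the shift $4ab$ nor the constant $c_n$ in Corollary 7 can be decreased.

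(b) If $\kappa\ge1$ and $\delta^*(\varepsilon)\le\delta\le1/16$, then $\varepsilon\ge ab/2-2\sqrt\delta$.

Thus the effect of a curvature bound changes at $\kappa=1$. Below this value the prior absorbs the negative curvature, and Proposition 12, applied with $(1-\kappa)m$ in place of $m$, gives the unshifted bound $\delta_{2b/\sqrt{1-\kappa}}$. From $\kappa=1$ on, the term $4ab$ is necessary up to a factor of $8$.

### 3.2 Loss with a general modulus of continuity

A Lipschitz constant may be infinite, or it may overstate the variation of the loss over long distances. The following assumption handles both situations.

**Assumption 9.** The prior satisfies Assumption 5(i). Every $\ell(\cdot,x)$ is measurable, and

$$|\ell(\theta,x)-\ell(\theta',x)|\le\omega(\|\theta-\theta'\|),$$

where $\omega:[0,\infty)\to[0,\infty)$ is continuous, concave, non-decreasing and not identically zero.

We allow $\omega(0)>0$, so the loss may have jumps. For $\delta\in(0,1)$, define

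$$R=\min_{s>0}\Big\{s+\frac{2n\beta\,\omega(s)+\log(3/\delta)}{ms}\Big\}.\tag{8}$$

**Theorem 10.** (a) Under Assumption 9, the Gibbs posterior is $(2\beta\omega(R),\delta)$-differentially private.

(b) Let $n\ge2$ and $\delta\le1/200$, and take Euclidean $\mathbb R^d$ with $\pi=N(0,m^{-1}I)$. For every $\omega$ and $\beta$, there is a loss satisfying Assumption 9 whose Gibbs posterior is $(\varepsilon,\delta)$-differentially private only if

$$\varepsilon\ge\frac{\beta\omega(R)}{12}-2\sqrt\delta.$$

On a domain of diameter $R$, the exponential mechanism would give $\varepsilon=2\beta\omega(R)$. So (8) is an effective diameter supplied by the prior. It does not involve $d$, although the prior $N(0,m^{-1}I)$ spreads over distances of order $\sqrt{d/m}$. When $\delta\le\varepsilon^2$, parts (a) and (b) match up to a universal factor.

- (Bounded loss) If $|\ell|\le A$, take $\omega\equiv2A$ and let $\delta\to0$. This recovers the $(4\beta A,0)$ guarantee of [19].
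- (Lipschitz loss) If $\omega(s)=Ls$, then $R=2n\beta L/m+2\sqrt{\log(3/\delta)/m}$. By (b), the order of (7) is optimal for $K=L$, $\rho=\infty$, $n\ge2$ and $\delta\le\min\{\varepsilon^2,1/200\}$.
- (Hölder loss) If $\omega(s)=Ls^\gamma$ with $0<\gamma<1$, then $2\beta\omega(R)$ is of order
$$\beta L\Big[\Big(\frac{n\beta L}m\Big)^{\gamma/(2-\gamma)}+\Big(\frac{\log(3/\delta)}m\Big)^{\gamma/2}\Big].$$

### 3.3 Example: Robust regression

Let a record be $x=(z,y)$, with $\|z\|_2\le1$ and $y\in\mathbb R$ unrestricted. Linear regression with Cauchy errors has the loss

$$\ell(\theta,x)=\log\big(1+(y-\theta^\top z)^2\big),\qquad\theta\in\mathbb R^d.$$

It is non-convex and has infinite sensitivity, so neither the exponential mechanism nor Theorem 3 applies. Take $\pi=N(0,I)$. Once $n\beta$ is large, the posterior need not be log-concave, and Theorem 4 does not apply either.

The loss is $1$-Lipschitz, so (7) permits $\beta$ of order $\sqrt{\varepsilon/n}$ for large $n$. Theorem 10 does much better. Since $\sqrt{1+(u+v)^2}\le(1+|v|)\sqrt{1+u^2}$, we may take $\omega(s)=\min\{s,2\log(1+s)\}$. For $\beta\le1$, using $\omega(s)\le s$ in (8) gives $R\le2n+2\sqrt{\log(3/\delta)}$. The posterior is therefore $(\varepsilon,\delta)$-differentially private, in every dimension, if

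$$\beta\le\min\Big\{1,\ \frac\varepsilon{4\log\big(1+2n+2\sqrt{\log(3/\delta)}\big)}\Big\}.$$

## 4 Approximation arguments

An implementation may replace the empirical loss by a surrogate, and it may sample only approximately. The surrogate's error can depend on the entire dataset and need not preserve convexity. Our bound tolerates both kinds of error.

**Proposition 11.** Let Assumption 5 hold. For each $D$, let $E_D$ be an $\eta$-Lipschitz function, and let $P_D$ be within total variation distance $\gamma$ of the law proportional to $e^{-E_D}G_{\beta,D}$. Put $b'=(\beta L+\eta)/\sqrt m$. Then, for every $\varepsilon\ge0$, the family $(P_D)$ is $(\varepsilon,\delta)$-differentially private with

$$\delta=\delta_{2b'}(\varepsilon-4ab')+(1+e^\varepsilon)\gamma.$$

The total variation term is the usual one [19, 18]. We make no claim about the time needed to reach accuracy $\gamma$, which can be large for a multimodal posterior.

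## 5 Proofs

We first prove Theorem 6 and its consequences, and then Theorem 10 and Proposition 8. The upper bound (5) follows from a statement about pairs of measures.

**Proposition 12.** Let $a\ge0$, $b>0$ and $\kappa\in(0,\infty]$, and define $\nu_s$ by (4). Let $U$ be locally Lipschitz on $\Theta$, and suppose that every section of $U$, minus $t^2/2$, has defect $(a,\kappa)$. Let $k_1,k_2$ be $b$-Lipschitz, and let $P_i\propto e^{-U+k_i}$ be probability measures. Then

$$\mathsf D_\varphi(P_1,P_2)\le\sup_s\mathsf D_\varphi(\nu_{s+b},\nu_{s-b}).$$

After rescaling the norm, Theorem 4 is the case $a=0$, $U=(F+\tilde F)/2$, $k_1=-k_2=(\tilde F-F)/2$.

The proof has three steps. We pass to a segment, make $k_1$ and $k_2$ linear, and then gather all the non-convexity at one place.

For the first step we use the lemma of Lovász and Simonovits [15]. If $u_1,u_2$ are lower semicontinuous integrable functions on $\mathbb R^d$ with positive integrals, then there are $y,z\in\mathbb R^d$ and an affine $l:[0,1]\to[0,\infty)$ such that $\int_0^1u_i((1-t)y+tz)\,l(t)^{d-1}\mathrm dt>0$ for $i=1,2$. We need the following form.

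**Lemma 13.** Let $u_1,u_2$ be continuous and integrable on $\Theta$, with positive integrals. Then there are a nondegenerate compact segment $\{\theta_0+te:t\in I\}\subset\Theta$ with $\|e\|=1$, and a Lipschitz convex function $W$ on $I$, such that

$$\int_Iu_i(\theta_0+te)\,e^{-W(t)}\,\mathrm dt>0,\qquad i=1,2.$$

*Proof.* Take bounded open convex sets $O_j\uparrow\Theta$ with closures in $\Theta$. The function $\chi_j=\min\{1,j\operatorname{dist}(\cdot,O_j^c)\}$ is continuous, is concave on $O_j$, and tends to $1$ on $\Theta$. For large $j$ both $u_i\chi_j$ have positive integrals, and we apply the cited lemma to them.

If $y=z$, both $u_i$ are positive at $y$, and a short segment through $y$ works with $W=0$. Otherwise, $l^{d-1}\chi_j$ is log-concave on the subsegment where it is positive. Take a compact part of the relative interior of this subsegment, large enough that both integrals remain positive. Parametrize it by length and put $W=-\log(l^{d-1}\chi_j)$. ∎

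The second step adapts the optimality condition for Kantorovich potentials that underlies needle decompositions [14].

**Lemma 14.** Let $u,v$ be continuous on a compact interval $I$. Suppose that $\int_Iv>0$, and that $\int_Iue^k>0$ for some $b$-Lipschitz $k$. Then there are a nondegenerate compact interval $J\subset I$ and a sign $\sigma\in\{-1,1\}$ with

$$\int_Ju(t)e^{\sigma bt}\,\mathrm dt>0,\qquad\int_Jv>0.$$

*Proof.* By the Arzelà–Ascoli theorem, we may take $k$ to maximize $\int_Iue^k/\int_Ie^k$ among $b$-Lipschitz functions. Let $p>0$ be the maximum, and set

$$M(t)=\int_{\min I}^t(u-p)e^k.$$

Then $M$ is $C^1$ and vanishes at both ends of $I$. For any $b$-Lipschitz $\tilde k$, the function $\lambda\mapsto\int_I(u-p)e^{k+\lambda(\tilde k-k)}$ is non-positive on $[0,1]$ and zero at $0$. Differentiating at $0$ and integrating by parts gives $\int_IM(\tilde k'-k')\ge0$. With $\tilde k'=-b\operatorname{sgn}M$, this reads $\int_I(b|M|+Mk')\le0$. The integrand is non-negative, so $k'=-b\operatorname{sgn}M$ almost everywhere on $\{M\ne0\}$.

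On each component $J$ of $\{M\ne0\}$, the function $k$ is therefore affine with slope $\pm b$. Since $M$ vanishes at the ends of $J$, we have $\int_Jue^k=p\int_Je^k>0$. If $\int_Jv>0$ for some component, its closure is the required interval.

Otherwise the set $\{M=0,\ v>0\}$ has positive measure, so it contains a point $t$ that is not isolated in it. There $M'(t)=0$, which means $u(t)=p>0$. Both $u$ and $v$ are positive near $t$, and a short interval works. ∎

The third step ends with the classical two-crossing argument of Karlin and Novikoff [12].

**Lemma 15.** Let $J=[t_0,t_1]$ be nondegenerate, and let $g\in C^1(J)$ have defect $(a,\kappa)$. Put $q(t)=e^{-t^2/2-g(t)}\mathbf 1_J(t)$, and let $Q_\pm\propto e^{\pm bt}q$. Then there is $s\in\mathbb R$ such that, for all $\varphi$,

$$\mathsf D_\varphi(Q_+,Q_-)\le\mathsf D_\varphi(\nu_{s+b},\nu_{s-b}).$$

*Proof.* Extend $g$ to a $C^1$ function on $\mathbb R$ that is affine on each side of $J$. The extension has the same defect. Let $w=a/\kappa$, so that $H'=-a$ to the left of $-w$, $H'=a$ to the right of $w$, and $H'(t)=\kappa t$ in between. For $c\in\mathbb R$, define

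$$\tau(c)=a-\sup_{t\le c-w}g'(t)+(t_0-w-c)_+-(c-w-t_1)_+,$$

$$q_c(t)=\exp\big(-t^2/2+H(t-c)+\tau(c)t\big),\qquad t\in\mathbb R.$$

Since $g'$ is bounded and continuous, $\tau$ is continuous, and $\tau(c)\to\pm\infty$ as $c\to\mp\infty$.

*Shape of the ratio.* We claim that $q_c/q$ is first non-increasing and then non-decreasing on $J$, where either part may be empty. Its logarithmic derivative is

$$\psi(t)=H'(t-c)+\tau(c)+g'(t).$$

Suppose first that $t_0-w\le c\le t_1+w$, and write $g^*=\sup_{t\le c-w}g'(t)$.

- For $t<c-w$, we have $\psi(t)=g'(t)-g^*\le0$.
- For $t>c+w$, we have $\psi(t)=2a+g'(t)-g^*\ge0$, by (2).
- On $(c-w,c+w)$, the function $\psi$ is non-decreasing, again by (2).

This proves the claim for such $c$. If $c<t_0-w$, all of $J$ lies to the right of $c+w$ and the extra term in $\tau$ is positive, so $\psi\ge0$ on $J$. In the same way, $\psi\le0$ on $J$ if $c>t_1+w$.

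*Choice of $c$.* Let $\Gamma(c)=\log\big(\int e^{bt}q_c\big/\int e^{-bt}q_c\big)$, a continuous function of $c$. By integration by parts, the law proportional to $e^{vt}q_c$ has mean $\tau(c)+v+\mathbb EH'(t-c)$. Integrating over $v\in[-b,b]$ gives $|\Gamma(c)-2b\tau(c)|\le2ab$. Thus $\Gamma$ takes every real value. We can therefore choose $c$, and then a positive multiple $\tilde q$ of $q_c$, so that

$$\int e^{\pm bt}\tilde q=\int e^{\pm bt}q=:Z_\pm.\tag{9}$$

*Comparison.* Put $\tilde Q_\pm=e^{\pm bt}\tilde q/Z_\pm$. The pairs $(Q_+,Q_-)$ and $(\tilde Q_+,\tilde Q_-)$ have the same increasing likelihood ratio $\xi(t)=e^{2bt}Z_-/Z_+$.

By the claim, $\{\tilde q<q\}$ is a subinterval of $J$. It has positive length, by (9) and because $\tilde q>q$ outside $J$. Let $y<z$ be its endpoints, and let $A$ be the affine function agreeing with $\varphi$ at $\xi(y)$ and $\xi(z)$. Both $(\varphi-A)\circ\xi$ and $\tilde q-q$ are non-positive on $(y,z)$ and non-negative outside $[y,z]$. Hence

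$$\int(\varphi-A)(\xi(t))\,e^{-bt}\big(\tilde q(t)-q(t)\big)\,\mathrm dt\ge0.$$

The contribution of $A$ vanishes by (9), so $\mathsf D_\varphi(Q_+,Q_-)\le\mathsf D_\varphi(\tilde Q_+,\tilde Q_-)$. Finally, translation by $-c$ maps $\tilde Q_\pm$ to $\nu_{s\pm b}$ with $s=\tau(c)-c$. ∎

*Proof of Proposition 12.* Subtracting a supporting line at $1$ from $\varphi$ changes no divergence, so assume $\varphi\ge0$. Let $S$ be the supremum in the statement, and suppose that $\mathsf D_\varphi(P_1,P_2)>S$. The set

$$C=\{(c_1,c_2):c_1y+c_2\le\varphi(y)\text{ for all }y>0\}$$

is closed and convex and contains the origin. Every bounded measurable $C$-valued pair $(f_1,f_2)$ satisfies

$$\mathbb E_Pf_1+\mathbb E_Qf_2\le\mathsf D_\varphi(P,Q)\tag{10}$$

for all equivalent $P,Q$.

The ratio $\xi=\mathrm dP_1/\mathrm dP_2$ is continuous and positive. Choose a compact $B\subset\Theta$ with $\int_B\varphi(\xi)\,\mathrm dP_2>S$, and set

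$$(f_1,f_2)=\big(\varphi'_+(\xi),\ \varphi(\xi)-\xi\varphi'_+(\xi)\big)\mathbf 1_B.$$

This pair is bounded and $C$-valued, and $\mathbb E_{P_1}f_1+\mathbb E_{P_2}f_2>S$. Mollification at a small scale preserves these properties, so we may take $f_1,f_2$ continuous. Choose numbers $p_i<\mathbb E_{P_i}f_i$ with $p_1+p_2>S$.

Apply Lemma 13 to $u_i=(f_i-p_i)e^{-U+k_i}$. Regarding all functions as functions of the parameter of the segment, we obtain

$$\int_I(f_i-p_i)e^{k_i}q>0\quad(i=1,2),\qquad q=e^{-U-W}=e^{-t^2/2-g}.$$

Here $g$ is Lipschitz and has defect $(a,\kappa)$, since $W$ is convex.

Apply Lemma 14 with $u=(f_1-p_1)q$ and $v=(f_2-p_2)e^{k_2}q$, obtaining a subinterval and a sign $\sigma_1$. On that subinterval apply it again, with $u=(f_2-p_2)q$ and $v=(f_1-p_1)e^{\sigma_1bt}q$. The result is an interval $J$ and signs $\sigma_1,\sigma_2$ with

$$\int_J(f_i-p_i)e^{\sigma_ibt}q>0,\qquad i=1,2.\tag{11}$$

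Shrink $J$ slightly and mollify $g$. This preserves the defect and the strict inequalities (11), so we may assume $g\in C^1(J)$.

Let $Q_i\propto e^{\sigma_ibt}q\mathbf 1_J$. By (10) and (11),

$$\mathsf D_\varphi(Q_1,Q_2)>p_1+p_2>S\ge0.$$

In particular $\sigma_1\ne\sigma_2$. The defect is invariant under $t\mapsto-t$, so we may assume $\sigma_1=1$. Lemma 15 now gives $\mathsf D_\varphi(Q_1,Q_2)\le S$, a contradiction. ∎

*Proof of Theorem 6.* Let the differing entries be $x_1$ and $x_1'$. In the norm $\sqrt m\|\cdot\|$, the functions

$$U=-\log\pi+\beta\sum_{i=2}^n\ell(\cdot,x_i),\qquad k_1=-\beta\ell(\cdot,x_1),\qquad k_2=-\beta\ell(\cdot,x_1')$$

satisfy the hypotheses of Proposition 12. The normalizing constants are finite because the prior has Gaussian tails. This proves (5).

For exactness, let $\mathcal X$ consist of the real numbers and two symbols $x_\pm$, and put

$$\ell(\theta,x_\pm)=\mp L\theta_1,\qquad\ell(\theta,s)=-\frac{H(\sqrt m\,\theta_1+s)}{(n-1)\beta}.$$

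If $n=1$, only $x_\pm$ are used. The first two losses are linear. The others are $K$-Lipschitz, with $\rho$-Lipschitz gradient if $\rho<\infty$. So Assumption 5 holds.

For the dataset $(x_\pm,s,\dots,s)$, the variable $\sqrt m\,\theta_1+s$ has law $\nu_{s\pm b}$. The remaining coordinates are independent of it, and their law does not depend on the data. The two posteriors thus have divergence $\mathsf D_\varphi(\nu_{s+b},\nu_{s-b})$. ∎

*Proof of Corollary 7.* The mean of $\nu_v$ is $v+\mathbb EH'\ge v-a$. Hence

$$Z(t):=\log\frac{\mathrm d\nu_{s+b}}{\mathrm d\nu_{s-b}}(t)=2bt-\int_{s-b}^{s+b}\operatorname{mean}(\nu_v)\,\mathrm dv\le2b(t-s+a).$$

The density of $\nu_{s+b}$ with respect to $N(s+b+a,1)$ is proportional to $e^{H(t)-at}$, which is non-increasing. So $\nu_{s+b}$ is stochastically smaller than this Gaussian. Under $\nu_{s+b}$, therefore, $Z$ is stochastically smaller than $c_n+2bN$, for every $s$. The profile bound follows because $(1-e^{\varepsilon-Z})_+$ increases with $Z$.

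Likewise, (5) with $\varphi(y)=y^{1+\lambda}-1$ gives

$$\mathbb E_{G_{\beta,D}}\Big(\frac{\mathrm dG_{\beta,D}}{\mathrm dG_{\beta,D'}}\Big)^\lambda\le e^{\lambda c_n+2\lambda^2b^2},\qquad\lambda>0.$$

Markov's inequality with $\lambda=(\varepsilon-c_n)/(4b^2)$ gives (6). Under (7), both $c_n$ and $2b\sqrt{2\log(1/\delta)}$ are at most $\varepsilon/2$. The tail probability in (6), which bounds the profile, is then at most $\delta$. ∎

*Proof of Proposition 11.* In the proof of (5), subtract $E_D$ from $k_1$ and $E_{D'}$ from $k_2$. This replaces $b$ by $b'$ and leaves $U$ unchanged. By the proof of Corollary 7, the perturbed posteriors have profile at most $\delta_{2b'}(\varepsilon-4ab')$. Changing each of two measures by $\gamma$ in total variation changes $P(A)-e^\varepsilon Q(A)$ by at most $(1+e^\varepsilon)\gamma$. ∎

For Theorem 10 we cannot differentiate the loss. We instead move two independent samples toward each other by a fixed step, in the spirit of the Prékopa–Leindler proofs of concentration [2].

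*Proof of Theorem 10(a).* Put $\varepsilon=2\beta\omega(R)$, and suppose that $G_{\beta,D}(A)>e^\varepsilon G_{\beta,D'}(A)+\delta$ for some adjacent $D,D'$.

Restrict $\Theta$ to a large bounded open convex set whose closure lies in $\Theta$, and mollify the finitely many losses involved. This preserves $\omega$, and by dominated convergence it changes the posteriors arbitrarily little in total variation. We may thus assume that both densities are continuous. We may also replace $\mathbf 1_A$ by a continuous $f$ with values in $[0,1]$. Choose $\alpha$ with

$$\mathbb E_{G_{\beta,D'}}f<\alpha,\qquad\mathbb E_{G_{\beta,D}}f>e^\varepsilon\alpha+\delta.$$

Apply Lemma 13 to $(f-e^\varepsilon\alpha-\delta)G_\beta(\cdot\mid D)$ and $(\alpha-f)G_\beta(\cdot\mid D')$. We obtain probability densities $p_i\propto e^{-V-F_i}$ on an interval $I$ such that

$$\int fp_1>e^\varepsilon\int fp_2+\delta.\tag{12}$$

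Here $V$ is $m$-strongly convex, each $F_i$ has modulus $n\beta\omega$, and $h=F_2-F_1$ has modulus $2\beta\omega$.

Let $s$ attain the minimum in (8). For $x,y\in I$ with $x-y\ge s$, the points $x-s$ and $y+s$ lie in $[y,x]$ and have sum $x+y$. Convexity of $V(t)-mt^2/2$ gives

$$V(x-s)+V(y+s)\le V(x)+V(y)-ms(x-y-s).$$

With $M=\exp(ms^2+2n\beta\omega(s))$, it follows that

$$e^{ms(x-y)}p_1(x)p_2(y)\le M\,p_1(x-s)\,p_2(y+s).$$

Let $X\sim p_1$ and $Y\sim p_2$ be independent. Integrating the last inequality shows that the event $X-Y\ge s$ contributes at most $M$ to $\mathbb Ee^{ms|X-Y|}$. The same holds for $Y-X\ge s$. The remaining event contributes at most $e^{ms^2}\le M$. Therefore

$$\mathbb Ee^{ms|X-Y|}\le3M=\delta e^{msR}.$$

Put $\Delta(x)=\mathbb E|x-Y|$. By the inequalities of Jensen and Markov, $\Pr\{\Delta(X)>R\}\le\delta$. Two more applications of Jensen's inequality give

$$\log\frac{p_1(x)}{p_2(x)}=h(x)-\log\mathbb Ee^{h(Y)}\le\mathbb E[h(x)-h(Y)]\le2\beta\,\omega(\Delta(x)).$$

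Thus $p_1\le e^\varepsilon p_2$ outside a set of $p_1$-measure at most $\delta$. This contradicts (12). ∎

*Proof of Theorem 10(b).* For $r,y>0$ to be chosen, consider the zero loss together with

$$\ell_0(\theta)=\frac{m(r^2-\theta_1^2)_+}{2(n-1)\beta},\qquad\ell_1(\theta)=\begin{cases}\omega(\theta_1+y),&\theta_1>-y,\\0,&\theta_1\le-y.\end{cases}$$

The loss $\ell_1$ has modulus $\omega$, by subadditivity. Let $Q$ be the posterior for $n-1$ copies of $\ell_0$ and one zero loss. Replacing the zero loss by $\ell_1$ gives the adjacent posterior $P\propto e^{-\beta\ell_1}Q$. Under $Q$, the coordinate $\theta_1$ has the even density proportional to $\exp(-m\max\{t^2,r^2\}/2)$. This density is constant on $[-r,r]$, so

$$Q\{\theta_1\ge r/2\}\ge1/4.\tag{13}$$

Let $A_\pm=\{\pm\theta_1\ge y\}$. Suppose that $Q(A_\pm)\ge\sqrt\delta$, that $\delta\le1/16$, and that the posterior is $(\varepsilon,\delta)$-differentially private. Then

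$$\frac{P(A_-)}{Q(A_-)}\le e^\varepsilon(1+\sqrt\delta),\qquad\frac{P(A_+)}{Q(A_+)}\ge e^{-\varepsilon}(1-\sqrt\delta).$$

By the definition of $\ell_1$, the first ratio is at least $e^{\beta\omega(2y)}$ times the second. Hence

$$\beta\omega(2y)\le2\varepsilon+\log\frac{1+\sqrt\delta}{1-\sqrt\delta}\le2\varepsilon+4\sqrt\delta.\tag{14}$$

Now put $\Lambda=\log(3/\delta)$, and choose

$$2r=\inf_{s>0}\Big\{s+\frac{2(n-1)\beta\omega(s)}{ms}\Big\}>0,\qquad2y=\max\{r,\sqrt{\Lambda/m}\}.$$

Over a distance $s\le r$, the function $(r^2-t^2)_+$ changes by at most $s(2r-s)$. By the choice of $r$, the loss $\ell_0$ changes by at most $\omega(s)$. Its total oscillation is at most $\omega(r)$, which covers $s>r$. So Assumption 9 holds.

We next check that $Q(A_\pm)\ge\sqrt\delta$. If $2y=r$, this follows from (13). Otherwise, note that $\mathrm dQ/\mathrm d\pi$ is a non-decreasing function of $|\theta_1|$, so $Q(A_\pm)\ge\Phi(-\sqrt\Lambda/2)$. The inequality $(x+v)^2/2\le x^2+v^2$ gives $\Phi(-x)\ge e^{-x^2}/\sqrt8$. Thus

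$$Q(A_\pm)\ge(\delta/3)^{1/4}/\sqrt8\ge\sqrt\delta,$$

since $\delta\le1/200$.

Finally, evaluate the objective in (8) at $\max\{s,\sqrt{\Lambda/m}\}$ and take the infimum over $s$. Since $\omega(s)/s$ is non-increasing and $n\le2(n-1)$, we get $R\le4r+2\sqrt{\Lambda/m}\le12y$. Hence $\omega(R)\le6\,\omega(2y)$, and (14) completes the proof. ∎

*Proof of Proposition 8.* (a) Here $H(t)=a|t|$. Choose $v$ with $\nu_v(0,\infty)=\alpha$, which is possible because this mass varies continuously from $0$ to $1$. The pair $(\nu_v,\nu_{v-2b})$ has log-density ratio

$$Z(t)=2bt+\log\int e^{-2bu}\,\nu_v(\mathrm du).$$

Given $t<0$, the law $\nu_v$ is $N(v-a,1)$ conditioned to be negative. So the integral is at least $(1-\alpha)e^{-2b(v-a)+2b^2}$. Given $t>0$, the law is $N(v+a,1)$ conditioned to be positive, which dominates $N(v+a,1)$ stochastically. Thus, conditionally on an event of probability $\alpha$, the variable $Z$ dominates

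$$2b^2+4ab+\log(1-\alpha)+2bN.$$

This gives the stated lower bound. As $x\to\infty$,

$$\log\delta_{2b}(x)=-\frac{(x-2b^2)^2}{8b^2}+O(\log x).$$

Fixing a sufficiently small $\alpha$ and letting $\varepsilon\to\infty$ therefore contradicts any smaller shift or centering constant.

(b) We may assume $a>0$. Use the construction in the proof of Theorem 10(b), with $\omega(s)=Ls$, $r=(n-1)\beta K/m$ and $y=r/2$. The loss $\ell_1$ is convex and $L$-Lipschitz. The loss $\ell_0$ is $K$-Lipschitz, and it becomes convex after adding $m\theta_1^2/(2(n-1)\beta)$. Since $\kappa\ge1$, it has defect $(K,\rho)$. So Assumption 5 holds, and by Theorem 6 the posterior is $(\varepsilon,\delta)$-differentially private. Now (13) and (14) give $ab=\beta Lr\le2\varepsilon+4\sqrt\delta$. ∎
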